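# The Learning Time of Deep Model Predictive Control under Matched Lipschitz Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many steps a learning controller spends outside the $\epsilon$-ball around the origin when a discrete time plant with $m$ inputs has a bounded, $L$-Lipschitz matched uncertainty. Suppose that the nominal model is incrementally stabilizable at rate $\rho$ and that a robustly feasible, exponentially decaying reference exists. We combine tube MPC with any saturated $L$-Lipschitz network that fits its replay buffer. The constraints are satisfied, and for exact labels, an exact fit, and fixed training latency and reference horizon, the number of such steps is at most
$$\exp\Big((1+o(1))\frac{m\log^2L}{2\log(1/\rho)}\Big)\log(2/\epsilon),\qquad L\to\infty .$$
The state dimension enters only through the constants of the tube and the reference. The constant in the exponent cannot be improved, even by randomized controllers with unlimited inputs. For every exponentially stable linear plant started at rest, of finite or infinite dimension, we also determine the logarithm of the minimax count over deterministic controllers up to $O(\log L\log\log L)$, for a wide range of accuracies and input bounds. With fixed control authority it is half the log-determinant of $I+L^2W$, where $W$ is the controllability Gramian. Additional authority can reduce it by an arbitrarily large factor.

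## 1 Introduction

A controller that learns during operation must be safe while it learns, and it must learn in an acceptable time. Deep MPC, proposed by Mishra, Gasparino, Velasquez and Chowdhary [1], addresses the first requirement. A deep neural network (DNN) cancels a matched uncertainty of unknown structure, and a tube based model predictive controller (MPC) [2] absorbs what the network misses. The convergence theorem of [1] assumes that the reconstruction error of every feature map is already bounded by a small multiple of $\|x\|^2$. It leaves open how long a general uncertainty takes to learn, and whether this time must grow exponentially with the state dimension $d$. The question matters most for the high dimensional plants that motivate deep networks.

Asymptotic convergence under nonparametric uncertainty is known for Lipschitz interpolation [3] and for MPC built on it [4]. These results rest on compactness of the state space, and a direct quantitative version of that argument gives of order $(L/\epsilon)^d$ inaccurate steps. Kernel methods [5] can avoid this growth when the uncertainty has a moderate norm in a known reproducing kernel Hilbert space. The theory of feedback capability identifies the Lipschitz constants for which an unbounded uncertainty can be stabilized [6, 7], and the data that must be retained in the scalar case [8, 9]. It concerns small Lipschitz constants and does not determine the duration of learning.

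Our goal is to determine this duration for large Lipschitz constants. We obtain three results.

1. For incrementally stabilizable nonlinear plants with a feasible tube, Deep MPC has a learning time that is quasi-polynomial in $L$, with no explicit dependence on $d$ (Theorem 1). The training must return a Lipschitz network that fits the stored measurements.
2. For each stable linear plant started at rest, an explicit sum of log-determinants bounds the deterministic minimax learning time from both sides. The two bounds differ by polylogarithmic factors and a polylogarithmic rescaling of the arguments (Theorem 2). The formula quantifies how control authority shortens learning.
3. The lower bound for unlimited authority also holds in expectation for randomized controllers (Theorem 3). Consequently the leading constant in Theorem 1 is optimal.

The first result comes from the two structural ingredients of Deep MPC. Since the uncertainty is matched, the true trajectory is also a trajectory of the nominal model. The feedback that builds the tube can therefore reproduce it from a short list of quantized inputs, and few distinguishable states can be visited. The second result needs a different controller, which spends spare authority on erasing the fine digits of past errors from the state.

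Several ideas come from elsewhere. Incremental stabilizability is a standard hypothesis in nonlinear tube MPC [10]. Log-squared metric entropy is classical for exponentially fading impulse responses [11, 12], and related rates occur in regression on infinitely many lags [13]. Counting inaccurate steps by packing is the usual nearest-neighbor argument [3, 6]. Our erasing controller borrows from noise shaping and successive refinement [14, 15], and the deterministic lower bound uses Rosenfeld's counting argument [16].

The setup is given in §2, the controllers in §3 and the main results in §4. We work out examples in §5 and conclude in §6. An explicit network and all proofs are in the appendix.

Norms are Euclidean or induced, $\mathbb B$ is the closed unit ball of the relevant space, $\|w\|_G^2:=w^\top Gw$ for $G\succeq0$, and $s_+:=\max\{s,0\}$. Logarithms are natural unless a base is shown. Unless stated otherwise, the constants $C$, $L_0$ and those in $O(\cdot)$ depend only on $m,\rho,c_1,c_2,\delta_g$, which are defined below. We assume $L\ge L_0$ throughout, and $o(1)$ refers to $L\to\infty$.

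## 2 Problem setup

Consider the system
$$x_{t+1}=f(x_t)+g(x_t)(u_t+y_t),\qquad y_t=h(x_t)+\omega_t,\tag{1}$$
where

- **(1-a)** the constraints are $x_t\in\mathcal X\subset\mathbb R^d$ and $u_t\in\mathbb U\subset\mathbb R^m$;
- **(1-b)** $f$ and $g$ are known, $f(0)=0$, and $\|g(x)\|\le\delta_g$ and $\operatorname{rank}g(x)=m$ for all $x$;
- **(1-c)** $h$ is unknown and $L$-Lipschitz, $\|\omega_t\|\le\bar\omega$, and the input is scaled so that $\|y_t\|\le1$.

The term $\omega_t$ is otherwise arbitrary. It covers noise, and also the difference between a continuous uncertainty on a compact set and a Lipschitz approximation of it. We write $\bar f(x,v):=f(x)+g(x)v$. The *learning time* at accuracy $\epsilon$ is
$$T_\epsilon:=\#\{t\ge0:\|x_t\|>\epsilon\}.\tag{2}$$
It counts inaccurate steps over the whole infinite horizon. These steps need not be consecutive.

**Assumption 1** (incremental stabilizability). There are maps $V,\kappa$ and constants $\rho\in(0,1)$, $c_1\ge1$, $c_2\ge0$ such that, for all $z,z'\in\mathbb R^d$, $x\in\mathcal X$ and $v\in\mathbb U+\mathbb B$,
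$$V(x,x)=0,\qquad\|z-x\|\le V(z,x),\qquad|V(z,x)-V(z',x)|\le c_1\|z-z'\|,\tag{3}$$
$$V\big(\bar f(z,\kappa(z,x,v)),\bar f(x,v)\big)\le\rho V(z,x),\qquad\|\kappa(z,x,v)-v\|\le c_2V(z,x).\tag{4}$$

Every stabilizable linear model satisfies this assumption. Our results for individual plants concern
$$x_{t+1}=Ax_t+B(u_t+h(x_t)),\qquad x_0=0,\qquad\|A^k\|\le c_1\rho^k,\qquad\|B\|=1,\qquad\|u_t\|\le a,\tag{5}$$
with $B$ injective and no state constraint. Here we also allow $d=\infty$, meaning the space of square summable sequences. The *authority* $a$ is the ratio of the input bound to the uncertainty bound.

A deterministic controller is any sequence of Borel maps from state histories to admissible inputs. A randomized controller may also use an independent random seed. For (5), define
$$T^*_\epsilon(L,a):=\inf_{\text{deterministic controllers}}\ \sup_h\ T_\epsilon ,$$
where $h$ ranges over the $L$-Lipschitz maps into $\mathbb B$.

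## 3 Deep model predictive controller

As in [1], the input is the sum of an MPC component and a network component:
$$u_t=u_t^m-\hat h_t(x_t),\qquad\tilde u_t:=y_t-\hat h_t(x_t),\qquad x_{t+1}=\bar f(x_t,u_t^m+\tilde u_t).\tag{6}$$
The network output is saturated to $\mathbb B$, so $\|\tilde u_t\|\le2$. Since $g(x_t)$ is injective, $y_t$ and $\tilde u_t$ are known at time $t+1$.

### 3.1 Tube and replay buffer

An offline reference governor supplies a trajectory under tightened constraints. Let $\bar r:=2c_1\delta_g/(1-\rho)$.

**Assumption 2.** There is a trajectory $x^r_{t+1}=\bar f(x^r_t,u^r_t)$ with $x^r_0=x_0$ such that $x^r_t+\bar r\mathbb B\subset\mathcal X$ and $u^r_t+(1+c_2\bar r)\mathbb B\subset\mathbb U$ for all $t$. For some integer $N\ge1$, it satisfies $\|x_t^r\|,\|u_t^r\|\le\rho^{t-N}$ for $t\ge N$.

A reference that vanishes from time $N$ on, as in [1], has the required decay. The online MPC may minimize any cost, provided that its first move satisfies
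$$V(\bar f(x_t,u_t^m),x^r_{t+1})\le\rho V(x_t,x_t^r),\qquad\|u_t^m-u_t^r\|\le c_2V(x_t,x_t^r).\tag{7}$$
The move $\kappa(x_t,x_t^r,u_t^r)$ always does so.

We fix a memory length and track a slowly decaying envelope of the residual:
$$K:=\Big\lceil\frac{\log(L\log^4L)}{\log(1/\rho)}\Big\rceil,\qquad\lambda:=2^{-1/K},\qquad E_0:=2,\qquad E_{t+1}:=\max\{\lambda E_t,\|\tilde u_t\|\}.\tag{8}$$
The pair $(x_t,y_t)$ is stored in the replay buffer whenever
$$\|\tilde u_t\|>\max\{\lambda E_t,6\bar\omega\}.\tag{9}$$
Storing further pairs is allowed.

**Assumption 3.** The network $\hat h_t:\mathbb R^d\to\mathbb B$ is $L$-Lipschitz. For some integer latency $\tau\ge1$, it satisfies $\|\hat h_t(x_s)-y_s\|\le\bar\omega$ for every stored pair with $s\le t-\tau$.

The architecture and the optimizer are unrestricted, and training may run on a secondary machine. Unlike the hidden-layer training in [1], it uses the measured labels $y_s$. For $\bar\omega=0$, Appendix A gives an explicit network that satisfies Assumption 3 with $\sqrt mL$ in place of $L$. This replacement only changes the constant $C$ in Theorem 1.

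### 3.2 Erasing past errors

For the linear plant (5), spare authority can be used to make learning faster. Consider the $k$-step optimal control problem that removes a disturbance $w\in\mathbb R^m$:
$$\|w\|_{G_k}^2:=\min_{\nu_1,\dots,\nu_k}\ L^2\Big\|A^kBw+\sum_{i=1}^kA^{k-i}B\nu_i\Big\|^2+a^{-2}\sum_{i=1}^k\|\nu_i\|^2 .\tag{10}$$
Least squares gives the $m\times m$ matrix
$$G_k=G_k(L,a)=L^2(A^kB)^\top(I+a^2L^2W_k)^{-1}A^kB,\qquad W_k:=\sum_{0\le i<k}A^iB(A^iB)^\top.\tag{11}$$
For $a=\infty$, we define $G_k$ by dropping the input penalty in (10).

Let $a<\infty$ and $\eta:=K^{-3}$. For $0\le k\le K$, choose a maximal set $\mathcal N_k\subset\mathbb B$ that contains $0$ and has mutual $G_k$-distances greater than $\eta$. Choose a Borel rounding map $\pi_k:\mathbb B\to\mathcal N_k$ with $\pi_k(0)=0$ and $\|w-\pi_k(w)\|_{G_k}\le\eta$. Since $\|G_K\|^{1/2}\le c_1L\rho^K\le\eta$, we have $\mathcal N_K=\{0\}$.

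When $\tilde u_s$ becomes known, let $R_s$ be the least integer power of two with $R_s\ge E_{s+1}$. Round repeatedly:
$$q_{s,-1}:=\tilde u_s/R_s,\qquad q_{s,k}:=\pi_k(q_{s,k-1}),\qquad p_{s,k}:=R_s(q_{s,k-1}-q_{s,k}),\qquad0\le k\le K.\tag{12}$$
The pieces $p_{s,k}$ sum to $\tilde u_s$. For each piece, solve (10) with $w=p_{s,k}$ and schedule $\nu_i$ for time $s+i$. The *erasing controller* takes $u^m_t$ to be the sum of all inputs scheduled for time $t$. It uses the buffer (9) and the network of Appendix A, with $\tau=1$ and $\bar\omega=0$.

After $k$ steps, the state remembers $\tilde u_s$ only through $R_s$ and $q_{s,k}$, up to a small error. The network therefore sees nearly the same states repeatedly.

## 4 Learning time

The first lemma is the usual tube estimate.

**Lemma 1.** *Under Assumptions 1 and 2, the closed loop (6)–(7) satisfies $x_t\in\mathcal X$ and $u_t\in\mathbb U$ for all $t$. There is a constant $c_3\ge1$ such that $\|x_t\|,\|u^m_t\|\le c_3E_t$ for $t\ge2N$.*

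The second lemma is where matchedness removes the state dimension.

**Lemma 2.** *Under the same assumptions, for every $E>0$ the set $\{x_t:E_t\le E\}$ can be covered by $2N+K+e^{O(K)}\rho^{-mK^2/2}$ sets of diameter at most $E/(8L)$.*

The third lemma holds however $u^m_t$ is chosen.

**Lemma 3.** *Let Assumption 3 hold with a Lipschitz constant $L'\ge L$. Suppose that for every $E>0$ the set $\{x_t:E_t\le E\}$ can be covered by $M$ sets of diameter at most $E/(8L')$. Then, for $\epsilon\in(0,1]$ with $\epsilon\ge6\bar\omega$,*
$$\#\{t:E_t>\epsilon\}\le K(\tau M+1)\lceil\log_2(2/\epsilon)\rceil .$$

**Theorem 1.** *Consider (1) controlled by (6)–(9), and let Assumptions 1–3 hold. There are $C$ and $L_0$, depending only on $m,\rho,c_1,c_2,\delta_g$, such that the following hold for $L\ge L_0$, with*
$$\Gamma:=\exp\Big(\frac{m\log^2L}{2\log(1/\rho)}+C\log L\log\log L\Big).$$

*(i) The state and input constraints hold at all times.*

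*(ii) $T_\epsilon\le\tau N\,\Gamma\log(2/\epsilon)$ for every $\epsilon\in(0,1]$ with $\epsilon\ge C\bar\omega$. In particular, $x_t\to0$ if $\bar\omega=0$.*

*(iii) If $0<\bar\omega\le1/6$, the rule (9) stores at most $\tau N\,\Gamma\log(2/\bar\omega)$ pairs in total.*

No excitation or small gain condition is required. Theorem 1 is a worst-case bound over plants. For an individual linear plant, the relevant quantity is
$$H(L,a):=\frac12\sum_{k\ge0}\log\det\big(I+G_k(L,a)\big).\tag{13}$$
Its $k$th term measures the information about a disturbance that remains visible at resolution $1/L$ after $k$ corrective inputs of size $a$.

**Theorem 2.** *There is $L_0$, depending only on $m,\rho,c_1$, with the following property. For every plant (5), $L\ge L_0$, $2\le a<\infty$ and $0<\epsilon\le\log^{-2}L$, with $\sigma:=\log^7(aL)$,*
$$\sigma^{-1}e^{H(L/\sigma,\,a\sigma)}\ \le\ T^*_\epsilon(L,a)\ \le\ \sigma\,e^{H(L\sigma,\,a/\sigma)}\log(1/\epsilon).\tag{14}$$
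*The erasing controller achieves the upper bound. If also $a\le L^{\log L}$ and $\epsilon\ge L^{-\log L}$, then, uniformly in the plant and its dimension,*
$$\log T^*_\epsilon(L,a)=H(L,a)+O(\log L\log\log L).\tag{15}$$

The lower bound places no restriction on memory, computation or exploration. For fixed authority, the formula reduces to a classical quantity.

**Corollary 1.** *For (5), fixed $a\ge2$ and $L^{-\log L}\le\epsilon\le\log^{-2}L$,*
$$\log T^*_\epsilon(L,a)=\tfrac12\log\det(I+L^2W_\infty)+O(\log L\log\log L),$$
*where the constants may also depend on $a$. Cancellation alone, with $u^m_t=0$ and the network of Appendix A, achieves this value.*

Network training is usually randomized, and the proof of (14) chooses $h$ after seeing the controller's decisions. The next result uses an uncertainty that is fixed before the seed is drawn.

**Theorem 3.** *Consider (5) without an input bound. Let $L\ge L_0$, $0<\epsilon\le\log^{-2}L$ and $\sigma:=\log^7L$. For every randomized controller there is an $L$-Lipschitz map $h$ into $\mathbb B$ such that*
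$$\mathbb E\,T_\epsilon\ge\sigma^{-1}e^{H(L/\sigma,\infty)}.$$

## 5 Examples

Consider first the fading delay line with at least $K$ blocks in $\mathbb R^m$:
$$A(x^{(0)},x^{(1)},\dots)=\rho\,(0,x^{(0)},x^{(1)},\dots),\qquad Bv=(v,0,\dots).$$
It satisfies Assumptions 1 and 2 with $V(z,x)=\|z-x\|$, $\kappa(z,x,v)=v$, the zero reference and $N=1$. It shows that the leading constant in Theorem 1 is optimal.

**Proposition 1.** *On the delay line, for $0<\epsilon\le\log^{-2}L$, every randomized controller with unlimited inputs satisfies*
$$\sup_h\mathbb E\,T_\epsilon\ge\exp\Big(\frac{m\log^2L}{2\log(1/\rho)}-C\log L\log\log L\Big).$$

Next consider an infinite cascade of identical first order lags:
$$x^{(0)}_{t+1}=\alpha x^{(0)}_t+u_t+h(x_t),\qquad x^{(i)}_{t+1}=\alpha x^{(i)}_t+\beta x^{(i-1)}_t\quad(i\ge1).$$
Here $x_0=0$, $\alpha,\beta>0$ and $\rho:=\alpha+\beta<1$. Define $\gamma\in(\beta,1)$ and $\theta$ by
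$$\gamma+\frac1\gamma=\frac{1-\alpha^2+\beta^2}{\beta},\qquad\theta:=\frac{\log(1+\alpha)}{\log(1/\rho)}.$$

**Proposition 2.** *For fixed $\alpha,\beta$ and $\epsilon=\log^{-2}L$, as $L\to\infty$,*
$$\log T^*_\epsilon(L,2)\sim\frac{\log^2L}{2\log(1/\gamma)},\qquad\log T^*_\epsilon(L,L^\theta)\sim\frac{\log^2L}{2\log(1/\beta)}.$$

As $\alpha\uparrow1-\beta$ we have $\gamma\to1$, so the ratio of the two exponents is unbounded. Authority $a=2$ already suffices to cancel the uncertainty. The gain comes from using the remaining authority to shape the states on which the network is evaluated.

Finally, Assumption 1 cannot be replaced by Lipschitz continuity and exponential stability of the nominal model.

**Proposition 3.** *For each $d\ge2$ there are a plant (1) and an initial state with the following properties. The plant has $m=1$, constant $g$ of norm one, $\bar\omega=0$, and a $5$-Lipschitz $f$ with $f\circ f=0$. For every deterministic controller, some $4$-Lipschitz $h$ with $|h|\le1$ gives $T_{1/2}\ge2^{d-1}$.*

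## 6 Conclusion

For incrementally stabilizable plants with matched Lipschitz uncertainty, the number of inputs and the contraction rate determine the leading exponent of the worst-case learning time. For stable linear plants, (13) describes its dependence on the individual plant and on the control authority. Our upper bounds assume a Lipschitz fit to measured labels. They do not establish that the particular gradient updates of [1] produce such a fit. A formula for individual nonlinear plants, and a randomized lower bound matching (14) at finite authority, remain open.

# Appendix

## A Deep neural network

Let $(x_i,y_i)$, $i=1,\dots,p$, be the available stored pairs, with $y_i=h(x_i)$. For each output coordinate $l$, put
$$F^{(l)}(x):=\min_i\max_j\Big\{y_i^{(l)}+\big(y_j^{(l)}-y_i^{(l)}\big)\frac{(x-x_i)^\top(x_j-x_i)}{\|x_j-x_i\|^2}\Big\},$$
where the fraction is read as zero if $x_i=x_j$. For an empty buffer, put $F=0$.

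At $x=x_k$, the choice $j=k$ shows that every inner maximum is at least $y_k^{(l)}$, and equality holds for $i=k$. Thus $F$ interpolates the data. Every affine piece has slope at most $L$, so $F$ is $\sqrt mL$-Lipschitz. Let $\hat h$ be $F$ followed by the radial projection onto $\mathbb B$, which preserves both properties. Taking maxima and minima in pairs realizes $F$ as a ReLU network with $O(mp^2)$ neurons and depth $O(\log(2p))$.

## B Proofs

For large $L$ we have $\lambda\ge\sqrt\rho$. By (8), for $s\le t$,
$$E_s\le\lambda^{-(t-s)}E_t,\qquad\text{and hence}\qquad E_s\le2E_t\ \text{ if }t-s\le K.\tag{16}$$
We use the Kirszbraun–Valentine theorem [17]: a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. If its values lie in $\mathbb B$, radial projection keeps the extension in $\mathbb B$.

**Proof of Lemma 1.** Put $V_t:=V(x_t,x_t^r)$. By (3) and (7), $V_0=0$ and $V_{t+1}\le\rho V_t+c_1\delta_g\|\tilde u_t\|$. Hence $V_t\le\bar r$, and Assumption 2 gives both constraints.

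Since $\|\tilde u_s\|\le E_{s+1}$, (16) gives $V_t\le c_1\delta_gE_t/(1-\sqrt\rho)$. For $t\ge2N$ we have $\rho^{t-N}\le\rho^{t/2}\le\lambda^t\le E_t$, so $\|x^r_t\|,\|u^r_t\|\le E_t$. The claim follows from (3) and (7). ∎

**Proof of Lemma 2.** Cover the first $2N+K$ states by singletons. Let $t\ge2N+K$ and $E_t\le E$, and put $t_0:=t-K$. With $v_s:=u_s^m+\tilde u_s\in\mathbb U+\mathbb B$, the true trajectory satisfies $x_{s+1}=\bar f(x_s,v_s)$. By Lemma 1 and (16), $\|x_{t_0}\|\le cE$ and $\|v_s\|\le cE$ for $t_0\le s<t$, where $c:=2c_3+2$.

Set $c_4:=\sup_{j\ge0}c_1(c+j\delta_g)\rho^j$ and $c_5:=c+c_2c_4$. For $0\le j<K$, fix a $\rho^{j+1}E$-net $\mathcal Q_j$ of $c_5E\mathbb B\subset\mathbb R^m$ with at most $(1+2c_5\rho^{-j-1})^m$ points. These nets do not depend on $t$.

Define $z_0:=0$ and $z_{j+1}:=\bar f(z_j,q_j)$, where $q_j\in\mathcal Q_j$ is nearest to $\kappa(z_j,x_{t_0+j},v_{t_0+j})$. We claim that
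$$V(z_j,x_{t_0+j})\le c_1(c+j\delta_g)\rho^jE .$$
For $j=0$ this follows from (3). If it holds at $j$, then (4) places the value of $\kappa$ in $c_5E\mathbb B$, so the rounding error is at most $\rho^{j+1}E$. By (3) and (4),
$$V(z_{j+1},x_{t_0+j+1})\le\rho V(z_j,x_{t_0+j})+c_1\delta_g\rho^{j+1}E,$$
which proves the claim.

Thus $\|z_K-x_t\|=O(K\rho^KE)\le E/(16L)$. The point $z_K$ is determined by $(q_0,\dots,q_{K-1})$, and there are at most $(1+2c_5)^{mK}\rho^{-mK(K+1)/2}$ such sequences. ∎

**Proof of Lemma 3.** Fix $E\ge2\epsilon$ and let
$$S:=\big\{t:\ E_t\le E,\ \|\tilde u_t\|>\max\{\lambda E_t,E/2\}\big\}.$$
Every time in $S$ is stored by (9). Suppose that $s,t\in S$, that $s\le t-\tau$, and that $x_s,x_t$ lie in the same covering set. Then
$$\|\tilde u_t\|\le\|y_t-y_s\|+\|y_s-\hat h_t(x_s)\|+\|\hat h_t(x_s)-\hat h_t(x_t)\|\le2L'\|x_t-x_s\|+3\bar\omega\le E/2,$$
a contradiction. Hence $|S|\le\tau M$.

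Cut the time axis just after each element of $S$. If $E_t\le E$ and $t\notin S$, then $E_{t+1}\le\max\{\lambda E_t,E/2\}$. Since $\lambda^K=1/2$, each of the resulting intervals contains at most $K$ times with $E/2<E_t\le E$. There are at most $\tau M+1$ intervals. Sum over $E=2\epsilon,4\epsilon,\dots$ and use $E_t\le2$. ∎

**Proof of Theorem 1.** Part (i) is in Lemma 1. By (8),
$$\tfrac12mK^2\log(1/\rho)=\frac{m\log^2L}{2\log(1/\rho)}+O(\log L\log\log L).$$
Lemma 1 gives $T_\epsilon\le2N+\#\{t:E_t>\epsilon/c_3\}$, so Lemmas 2 and 3 give (ii). Each time $t$ selected by (9) has $E_{t+1}>6\bar\omega$, so the same lemmas give (iii). ∎

The remaining theorems use two volume estimates.

**Lemma 4.** *Let $G\succeq0$.*

*(i) A subset of the unit ball of $\mathbb R^n$ with mutual $G$-distances greater than $\eta$ has at most $2^n\det(I+4G/\eta^2)^{1/2}$ points.*

*(ii) Let $w$ be uniform on a ball of radius one in $\mathbb R^m$. Let $Z$ be a Borel set of $G$-diameter at most $\delta\Lambda$, where $0<\delta\le1$. Suppose that $\sigma\ge C_m\Lambda\sqrt K$, for a suitable $C_m\ge1$ depending only on $m$. Then*
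$$\mathbb P(w\in Z)\le e^{1/(2K)}\det(I+G/\sigma^2)^{-1/2}.$$
*If $\|G\|>\sigma^2$, the right side may be multiplied by $\delta$.*

*Proof.* (i) The translates of the ellipsoid $\{w:w^\top(I+4G/\eta^2)w\le1\}$ by the given points are disjoint and lie in $2\mathbb B$.

(ii) Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $G$. If $\mu_1\le\sigma^2/(mK)$, the right side is at least one. Otherwise, the part of $Z$ in the ball lies in a box with sides $\min\{2,\delta\Lambda/\sqrt{\mu_i}\}$. Therefore
$$\mathbb P(w\in Z)^2\det(I+G/\sigma^2)\le\operatorname{vol}(\mathbb B)^{-2}\prod_i\min\{4,\delta^2\Lambda^2/\mu_i\}\,(1+\mu_i/\sigma^2).$$
Each factor of the product is at most $5$, and the first is at most $\delta^2\Lambda^2(mK+1)/\sigma^2$. For large $C_m$ the whole expression is at most $\delta^2$. This proves both assertions. ∎

By (10) and (11),
$$G_k(sL,a/s)=s^2G_k(L,a)\quad(s>0),\qquad\|G_k(L,a)\|\le c_1^2L^2\rho^{2k}.\tag{17}$$
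Write $H_+:=H(L\sigma,a/\sigma)$ and $H_-:=H(L/\sigma,a\sigma)$. The terms of $H_-$ with $k\ge K$ sum to $o(1)$, so
$$\prod_{k<K}e^{1/(2K)}\det(I+G_k/\sigma^2)^{-1/2}\le3e^{-H_-}.\tag{18}$$
Since $\|B\|=1$, the condition $\|Bw-z\|\le s$ confines $w$ to a slab of width $2s$. Thus, for $w$ uniform on a ball of radius $b$ and any fixed $z$,
$$\mathbb P(\|Bw-z\|\le s)\le Cs/b.\tag{19}$$

**Proof of Theorem 2.**

*Step 1: the erasing controller is admissible.* By (12), $\|p_{s,k}\|\le2R_s$ and $\|p_{s,k}\|_{G_k}\le\eta R_s$. By (10), each input scheduled for this piece has norm at most $a\eta R_s$. At most $K^2$ inputs are scheduled for time $t$. All of them have $s\ge t-K$, and hence $R_s\le4E_t$. Therefore
$$\|u^m_t\|\le4aE_t/K\le a/2,\qquad\|u_t\|\le a/2+1\le a .$$
Summing the impulse response and using (16) also gives $\|x_t\|\le CaE_t$.

*Step 2: it visits few distinguishable states.* Let $E_t\le E$. By linearity, $x_t$ is the sum of the responses to the pieces $p_{s,k}$ with $s<t$, each taken together with its scheduled inputs. Call $j:=t-1-s$ the age of a piece. By (16), $R_s\le2\lambda^{-j}E$.

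A piece with $k\le j$ has finished its schedule. By (10), its response has norm at most $c_1\rho^{j-k}\eta R_s/L$. Since $\lambda^{-j}\le2\rho^{-(j-k)/2}$, all finished pieces together contribute $O(K\eta E/L)$.

For each age $j<K$, the unfinished pieces are those with $k>j$. By (12), their total response is a function of $(R_s,q_{s,j})$ that does not depend on $t$. It vanishes when $q_{s,j}=0$, and its norm is $O(KaR_s)$. Discarding all ages with $R_s\le E/(aLK^3)$ thus makes an error of $O(E/(KL))$. For every other age, $R_s$ is one of at most $J_0=O(\log(aL))$ powers of two in $(E/(aLK^3),4E]$.

It follows that $x_t$ lies within $O(E/(KL))\le E/(16\sqrt mL)$ of one of
$$M:=\prod_{j<K:\ \mathcal N_j\ne\{0\}}J_0|\mathcal N_j|$$
points. If $\mathcal N_j\ne\{0\}$, the largest eigenvalue $\mu$ of $G_j$ exceeds $\eta^2$. Then $4^mJ_0^2(1+4\mu/\eta^2)\le5\cdot4^mJ_0^2\mu/\eta^2\le\sigma^2\mu$. For the other eigenvalues we use $4/\eta^2\le\sigma^2$. Lemma 4(i) now gives
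$$J_0|\mathcal N_j|\le\det(I+\sigma^2G_j)^{1/2},\qquad\text{so}\qquad M\le e^{H_+}.$$
Apply Lemma 3 with $L'=\sqrt mL$ and accuracy $\epsilon/(Ca)$. This gives
$$T_\epsilon\le2KM\lceil\log_2(2Ca/\epsilon)\rceil\le\sigma e^{H_+}\log(1/\epsilon).$$

*Step 3: no controller can aim at an old state.* Fix a deterministic controller. Run it with $h(x_t)$ replaced by independent vectors $w_t$, uniform on $\mathbb B$. Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$. The total inputs $u_t+w_t$ lie in $2a\mathbb B$.

Fix $s\le t-K$ and $0\le k<K$. Given $\mathcal F_{t-1-k}$, let $Z_k$ be the set of values of $w_{t-1-k}$ for which *some* subsequent total inputs in $2a\mathbb B$ lead to $\|x_t-x_s\|\le2/L$. Take $w,w'\in Z_k$ and insert the difference of the corresponding input sequences in (10). This gives
$$\|w-w'\|^2_{G_k}\le L^2(4/L)^2+a^{-2}k(4a)^2\le16K .$$
The event $\|x_t-x_s\|\le2/L$ requires $w_{t-1-k}\in Z_k$ for every $k<K$. Apply Lemma 4(ii) successively with $\Lambda=4\sqrt K$ and $\delta=1$, and use (18):
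$$\mathbb P\big(\|x_t-x_s\|\le2/L\mid\mathcal F_{t-K}\big)\le p:=3e^{-H_-}.\tag{20}$$

*Step 4: a long separated trajectory exists.* Let $\Omega_t$ be the event that $x_0,\dots,x_t$ have mutual distances greater than $2/L$ and that $\|x_1\|,\dots,\|x_t\|>\epsilon$. Put $T:=\max\{1,\lfloor1/(8Kp)\rfloor\}$. We prove by induction that
$$\mathbb P(\Omega_t)\ge\Big(1-\frac1{2K}\Big)\mathbb P(\Omega_{t-1}),\qquad1\le t\le T.\tag{21}$$
Use (19) for the $\epsilon$-ball and for the states $x_s$ with $s>t-K$. Use (20) for the older states, together with $\Omega_{t-1}\subset\Omega_{t-K}\in\mathcal F_{t-K}$. Then
$$\mathbb P(\Omega_{t-1}\setminus\Omega_t)\le C(\epsilon+2K/L)\,\mathbb P(\Omega_{t-1})+tp\,\mathbb P(\Omega_{t-K}),$$
where the last term is absent for $t<K$. The first coefficient is at most $1/(4K)$ for large $L$. When $t\ge K$, the induction hypothesis gives $\mathbb P(\Omega_{t-K})\le2\mathbb P(\Omega_{t-1})$, and $2tp\le1/(4K)$. This proves (21), so $\Omega_T$ is nonempty.

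Choose an outcome in $\Omega_T$ and define $h(x_t):=w_t$ for $t<T$. These data are $L$-Lipschitz because the states are more than $2/L$ apart. Extend them to an $L$-Lipschitz map into $\mathbb B$. For this fixed $h$, the controller reproduces the chosen trajectory. Hence
$$T_\epsilon\ge T\ge\frac1{16Kp}\ge\sigma^{-1}e^{H_-},$$
which completes (14).

*Step 5: the additive form.* If $a\le L^{\log L}$, then $\log\sigma=O(\log\log L)$. By (17), multiplying $G_k$ by $\sigma^{\pm2}$ changes each of the first $2K$ terms of (13) by at most $m\log\sigma$. The remaining terms sum to $O(1)$ before and after the change. Thus $H_\pm=H(L,a)+O(\log L\log\log L)$, and (15) follows. ∎

**Proof of Corollary 1.** The matrix determinant lemma gives
$$\det(I+L^2W_{k+1})=\det(I+L^2W_k)\det(I+G_k(L,1)).$$
Hence $H(L,1)=\frac12\log\det(I+L^2W_\infty)$. The function $H$ is nonincreasing in $a$, and $G_k(aL,1)=a^2G_k(L,a)$. The argument of Step 5 therefore yields, for fixed $a$,
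$$H(L,a)\le H(L,1)\le H(aL,1)\le H(L,a)+O(\log L).$$
The formula now follows from (15).

Suppose that $u^m\equiv0$ and $E_t\le E$. Put $\mathcal C:=[B,AB,\dots,A^{K-1}B]$. By (16), $x_t$ is within $O(\rho^KE)$ of $2\sqrt KE\,\mathcal C\mathbb B$, where $\mathbb B\subset\mathbb R^{mK}$. By Lemma 4(i) with $G=\mathcal C^\top\mathcal C$, this set can be covered by
$$2^{mK}\det(I+CKL^2\mathcal C^\top\mathcal C)^{1/2}\le e^{O(K\log K)}\det(I+L^2W_\infty)^{1/2}$$
balls of radius $E/(32\sqrt mL)$. Lemma 3 and $\|x_t\|\le CE_t$ finish the proof. ∎

**Proof of Theorem 3.** We construct one distribution of uncertainties under which every deterministic controller has a large mean learning time. Averaging over the seed then gives a fixed $h$ for each randomized controller. In this proof, $G_k=G_k(L,\infty)$ and $H_-=H(L/\sigma,\infty)$.

Put $T:=\lceil4e^{H_-}/\sigma\rceil$. Since $\|G_0\|=L^2$, we have $e^{H_-}\ge L/\sigma\ge\sigma$, and so $T\le5e^{H_-}/\sigma$. Also $\log T=O(K^2)$ by (17).

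*Step 1: a random uncertainty with many scales.* Let $\Pi$ be the orthogonal projection onto the range of $W_K$. Identify this range isometrically with $\mathbb R^n$, where $n\le mK$.

Triangulate each unit cube of $\mathbb R^n$ according to the order of its coordinates, and let $\psi_z$, $z\in\mathbb Z^n$, be the piecewise linear hat functions. They are nonnegative and sum to one. At most $n+1$ of them are nonzero at any point, and $\psi_z$ vanishes beyond distance $\sqrt n$ from $z$. On each simplex, every partial derivative of $\sum_z\xi_z\psi_z$ is the difference of two coefficients. This sum is therefore $2\sqrt n$-Lipschitz when all $\xi_z\in\mathbb B$.

Set $J:=K^4$ and $r:=J\sqrt n/L$. With independent $\xi_{j,z}$ uniform on $\mathbb B\subset\mathbb R^m$, define
$$h(x):=\sum_{j=0}^{J-1}2^{-j-1}\sum_z\xi_{j,z}\,\psi_z(2^j\Pi x/r).$$
Each level is $L/J$-Lipschitz, so $h$ is an $L$-Lipschitz map into $\mathbb B$.

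Call a coefficient *active* at $x$ if its hat function is nonzero there. Let $\mathcal F_t$ record the indices and values of the coefficients active at $x_0,\dots,x_{t-1}$, and let it be trivial for $t\le0$. Then $x_t$ and $u_t$ are $\mathcal F_t$-measurable. Conditionally on $\mathcal F_t$, the unrecorded coefficients remain independent and uniform.

Define the *depth* $D_t$ as the least $j\in\{0,\dots,J-1\}$ such that
$$\|\Pi(x_t-x_s)\|>2^{1-j}\sqrt n\,r\quad\text{for all }s<t,$$
and put $D_t:=J$ if there is no such $j$. If $D_t\le j<J$, all level-$j$ coefficients active at $x_t$ are unrecorded, and one of them has hat value at least $1/(n+1)$. With $b:=1/(2n+2)$, this gives the following property.

**(P)** On $\{D_t\le j\}$, for $j<J$, the law of $h(x_t)$ given $\mathcal F_t$ is a mixture of uniform laws on balls of radius at least $2^{-j}b$.

*Step 2: the depth rarely fails to decrease.* For $t\ge1$, let $j_t$ be the maximum of $D_s$ over $(t-K)_+\le s<t$. Put $Y_t:=(D_t-(j_t-1)_+)_+$ if $j_t<J$, and $Y_t:=0$ otherwise. We claim that, for $t\le T$ and integers $\Delta\ge1$,
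$$\mathbb P(Y_t\ge\Delta\mid\mathcal F_{t-K})\le\vartheta\,2^{-\Delta},\qquad\vartheta=O(K^{-3}).\tag{22}$$

Fix $j<J$. If $j_t=j$ and $Y_t\ge\Delta$, then $D_t\ge1$ and $D_t-1\ge j+\Delta-2$. Hence some $s<t$ satisfies
$$\|\Pi(x_t-x_s)\|\le R:=2^{3-j-\Delta}\sqrt n\,r .\tag{23}$$

First let $s\le t-K$. For $k<K$, given $\mathcal F_{t-1-k}$, let $Z_k$ be the set of values of $h(x_{t-1-k})$ from which some subsequent total inputs lead to (23). The final states of two such continuations differ by a vector in the range of $\Pi$, and this vector has norm at most $2R$. By (10), the $G_k$-diameter of $Z_k$ is at most
$$2LR=(2^{-j}b)\,2^{-\Delta}\Lambda,\qquad\Lambda:=16Jn/b=O(K^6).$$
For large $L$ we have $\sigma\ge C_m\Lambda\sqrt K$ and $\|G_0\|>\sigma^2$. Use (P) and Lemma 4(ii) with $\delta=2^{-\Delta}$ successively at times $t-K,\dots,t-1$, and then (18). Given $\mathcal F_{t-K}$, the probability that $D_{t-1-k}\le j$ and $h(x_{t-1-k})\in Z_k$ for all $k<K$ is at most $3\cdot2^{-\Delta}e^{-H_-}$.

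For $s>t-K$, (P) and (19) bound the conditional probability that $D_{t-1}\le j$ and (23) holds by $O(2^{-\Delta}\Lambda/L)$. Summing over $s$ and $j$ gives (22), with
$$\vartheta=J\big(3Te^{-H_-}+O(K\Lambda/L)\big)=O(K^{-3}).$$

*Step 3: most steps have depth zero.* Define $Q_0:=0$ and $Q_t:=(Q_{t-1}-1/K)_++Y_t$. If $Q_s<J$ for all $s<t$, then $D_t\le Q_t$. Indeed, $D_0=0$, and by induction $j_t<J$ and $j_t\le Q_{t-1}+(K-1)/K$. Thus $D_t\le(j_t-1)_++Y_t\le Q_t$.

Unrolling the recursion gives
$$Q_t=\max_{0\le l<t}\Big(\sum_{i=t-l}^tY_i-\frac lK\Big).$$
By (22), $\mathbb E[2^{Y_i/2}\mid\mathcal F_{i-K}]\le1+3\vartheta$. Condition successively within each residue class of $i$ modulo $K$, and apply Hölder's inequality across the $K$ classes. This yields
$$\mathbb E\,2^{\frac1{2K}\sum_{i=t-l}^tY_i}\le(1+3\vartheta)^{(l+1)/K}.$$
Markov's inequality and a union bound now give
$$\mathbb P\Big(\max_{t\le T}Q_t\ge J\Big)\le T\,2^{-J/(2K)}\sum_{l\ge0}2^{-l/(2K^2)}(1+3\vartheta)^{(l+1)/K}=O(K^2)\,T\,2^{-K^3/2}=o(1).$$

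Whenever $Q_t\ge1$, the recursion subtracts a full $1/K$ at the next step. The total amount subtracted cannot exceed the total amount added. Hence $\#\{t<T:Q_t\ge1\}\le K\sum_{1\le t<T}Y_t$, which has mean at most $K\vartheta T=o(T)$. Since $D_t$ is an integer, the expected number of $t<T$ with $D_t=0$ is $(1-o(1))T$.

On $\{D_t=0\}$, (P) and (19) give $\mathbb P(\|x_{t+1}\|\le\epsilon\mid\mathcal F_t)\le C\epsilon/b=o(1)$. Therefore $\mathbb E\,T_\epsilon\ge T/2\ge2e^{H_-}/\sigma$ for every deterministic controller, and the theorem follows. ∎

**Proof of Proposition 1.** For $k<K$, the range of $A^kB$ is orthogonal to that of $W_k$. Hence $G_k(L,\infty)=L^2\rho^{2k}I$, and
$$H(L/\sigma,\infty)\ge m\sum_{k<K}\big(\log(L\rho^k/\sigma)\big)_+\ge\frac{m\log^2(L/\sigma)}{2\log(1/\rho)}.$$
Apply Theorem 3. ∎

**Proof of Proposition 2.** Constants in this proof may depend on $\alpha$ and $\beta$. Identify square summable sequences with the Hardy space of the unit disc. Then $A$ is multiplication by $\alpha+\beta z$, and $Bv$ is the constant function $v$. Thus $W_\infty=\mathcal C\mathcal C^\top$, where $\mathcal C$ maps $p(z)$ to $p(\alpha+\beta z)$.

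The real diameter of the disc $\{|z-\alpha|<\beta\}$ has pseudohyperbolic length $2\beta/(1-\alpha^2+\beta^2)=2\gamma/(1+\gamma^2)$. This disc is therefore the image of $\{|z|<\gamma\}$ under an automorphism of the unit disc. It follows that $\alpha+\beta z=\phi_1(\gamma\phi_2(z))$ for two such automorphisms $\phi_1,\phi_2$.

Composition with an automorphism is bounded and invertible on the Hardy space [18]. Composition with $z\mapsto\gamma z$ has singular values $\gamma^k$. Hence the singular values of $\mathcal C$ lie within constant factors of $\gamma^k$, and
$$\tfrac12\log\det(I+L^2W_\infty)=\frac{\log^2L}{2\log(1/\gamma)}+O(\log L).$$
Corollary 1 gives the first assertion.

Now let $a=L^\theta$. For $w=1$, the vector in the first term of (10) is $p(A)B$ for a monic polynomial $p$ of degree $k$. Its $k$th coordinate is $\beta^k$, so $G_k\ge L^2\beta^{2k}$. The choice $p(z)=(z-\alpha)^k$ gives
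$$G_k\le L^2\beta^{2k}+a^{-2}(1+\alpha)^{2k}\le L^2\beta^{2k}+1\qquad\text{whenever }\rho^k\ge1/L .$$
By (17), the remaining $k$ contribute $O(1)$ to (13). Thus $H(L,L^\theta)=\log^2L/(2\log(1/\beta))+O(\log L)$, and (15) gives the second assertion. ∎

**Proof of Proposition 3.** By comparing volumes, the unit ball of $\mathbb R^{d-1}$ contains $M:=2^{d-1}$ points $\zeta^0=0,\zeta^1,\dots,\zeta^{M-1}$ with mutual distances at least $1/2$. The cyclic shift $\zeta^i\mapsto\zeta^{i+1}$ extends to a $4$-Lipschitz map $\Psi:\mathbb R^{d-1}\to\mathbb B$. For $x=(s,\zeta)$, put
$$f(x):=\big(0,\ \min\{|s|,1\}\Psi(\zeta)\big),\qquad g:=(1,0),\qquad x_0:=(1,0).$$
Then $f$ is $5$-Lipschitz and $f\circ f=0$.

Given a deterministic controller, for $t<M$ set $h(x_t):=1$ if $u_t\ge0$ and $h(x_t):=-1$ otherwise. By induction, $|s_t|\ge1$ and $\zeta_t=\zeta^t$ for $t<M$. These states are at least $1/2$ apart, so the chosen values extend to a $4$-Lipschitz function with $|h|\le1$. For this function, $T_{1/2}\ge M$. ∎
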